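# APPROXIMATE SOLUTIONS FOR INEQUALITY SYSTEMS ON HILBERT SPACES WITH A FINITE REGULARITY MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $F(x)\in K$, where $F$ is a differentiable map from a Hilbert space into a normed space and $K$ is a convex set that is closed or has nonempty relative interior. For cones in Hilbert spaces, Li and Ng [SIAM J. Optim., 23 (2013), pp. 1237–1256] proved solvability and a sharp error bound near an approximate solution $x_0$, under a $\gamma$-condition and a range condition on $F'(x_0)$. We obtain the same bound with the range condition replaced by a condition on a single ball: the linearized system remains solvable within radius $R$ under all perturbations of norm at most $\rho$, where $R-\rho$ bounds the residual and $\rho/R$ exceeds an explicit number $q$. In $\ell^2$ the conclusion can fail whenever $0<\rho/R<q^2$. If instead $F'$ is $L$-Lipschitz on the ball, we prove solvability and an explicit error bound whenever $\rho>LR^2/\sqrt3$, with no restriction on the residual. The constant $1/\sqrt3$ is best possible in $\ell^2$, although $1/2$ suffices for closed $K$ in finite dimensions.

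**Key words.** conic inequality systems, approximate solution, error bound, $\gamma$-condition, stability

**AMS subject classifications.** 47J99, 49J53, 90C31

## 1. Introduction

Feasible sets in optimization are often given by an inequality $F(x)\ge_K0$, that is, by an inclusion

$$F(x)\in K,\tag{1.1}$$

where $F$ maps a space $X$ into a space $Y$ and $K\subseteq Y$ is a convex cone. Let $S$ be the solution set. Given a point $x_0$ that nearly satisfies (1.1), one wants to certify that $S\neq\emptyset$ and to bound $d(x_0,S)$ in terms of the residual $d(F(x_0),K)$. The classical error bounds of Hoffman [7] and Robinson [15] presuppose that a solution exists. Dedieu [4] removed this assumption for finite analytic systems by means of Smale's point estimates.

Li and Ng [11] treated abstract systems. For $\gamma,\xi\ge0$ with $\gamma\xi\le3-2\sqrt2$, put

$$\psi(t):=\frac{\gamma t^2}{1-\gamma t},\qquad r^*:=\frac{2\xi}{1+\gamma\xi+\sqrt{(1+\gamma\xi)^2-8\gamma\xi}},\qquad q:=\psi'(r^*).\tag{1.2}$$

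Then $r^*$ is the least nonnegative root of $t=\xi+\psi(t)$. Also $0\le q\le1$, with $q=1$ exactly when $\gamma\xi=3-2\sqrt2$. Suppose that $X$ and $Y$ are Hilbert spaces and that $A:=F'(x_0)$ has closed image, with Moore–Penrose inverse $A^\dagger$. Suppose further that, on a sufficiently large ball around $x_0$,

$$K\cup\{F(x_0)\}\cup\operatorname{im}F''(x)\subseteq\operatorname{im}A\quad\text{and}\quad\|A^\dagger F''(x)\|\le\psi''(\|x-x_0\|).\tag{1.3}$$

With $\xi:=\inf_{k\in K}\|A^\dagger(k-F(x_0))\|$, their main theorem [11, Theorem 2.1] gives the sharp bound $d(x_0,S)\le r^*$ for closed $K$. When $\gamma\xi<3-2\sqrt2$, it also covers cones with nonempty relative interior.

Later work extended this result to Banach spaces [12, 13]. There $A^\dagger$ is replaced by the inverse of the convex process $d\mapsto Ad-K$, and the range condition by the weak-Robinson condition, which requires $\operatorname{im}A-K$ to contain $-F(x_0)$ and the images of $F'(x)$. See also [6] for general majorants and [16] for center-Lipschitz derivatives. The hypotheses of [11, 12, 13] make the linearized system absorb perturbations of every size at proportional cost (Remark 2.1). They therefore ignore slack: an inequality with a small gradient can spoil the constants even if it holds strictly at $x_0$. Kantorovich-type theorems such as those in [3, 10] allow more general constraints, but their data include a regularity bound valid throughout a prescribed neighborhood.

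We use a hypothesis on one linear system and one ball. Let $\rho,R>0$. We say that (1.1) has *margin $\rho$ at radius $R$* if

$$\text{for each }\|y\|\le\rho\text{ there is }\|z\|\le R\text{ with }F(x_0)+F'(x_0)z+y\in\overline K.\tag{1.4}$$

For closed $K$ and complete spaces, the Robinson–Ursescu theorem [14] shows that (1.4) holds for some $\rho,R$ exactly when Robinson's constraint qualification $0\in\operatorname{int}(F(x_0)+\operatorname{im}A-K)$ holds.

For Hilbert $X$ and a suitable norm on $Y$, the hypotheses of [11] give margin $\rho$ at radius $R=\xi+\rho$ for *every* $\rho>0$. So do those of [12, 13] for closed cones. Our first theorem obtains the same sharp bound from *one* such pair with $\rho>qR$, and $K$ need not be a cone. We show that $\rho<q^2R$ is insufficient; the exact threshold between these two values is not determined here. For $L$-Lipschitz derivatives we find the exact constant in the criterion that involves only $L$, $\rho$, and $R$: it is $\rho>LR^2/\sqrt3$.

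These results rest on a variational argument that uses the geometry of the Hilbert ball. The use of Ekeland's principle for error bounds goes back to Ioffe [8]; see also [1].

Section 2 states the results, and section 3 contains three lemmas. The error bounds are proved in section 4, and the counterexamples are constructed in section 5.

## 2. Main results

Throughout, $X\ne\{0\}$ is a real Hilbert space, $Y$ is a real normed space, and $K\subseteq Y$ is a nonempty convex set. We write $B(x_0,r)$ for the open ball and $A:=F'(x_0)$. Nonclosed sets are handled through the following condition:

$$\text{there is }k_0\in K\text{ such that }(1-\theta)\overline K+\theta k_0\subseteq K\text{ for each }\theta\in(0,1).\tag{2.1}$$

It holds if $K$ is closed or has nonempty interior relative to its closed affine hull.

Let $\bar r>0$ and $\gamma\bar r\le1$. A Fréchet differentiable map $F:B(x_0,\bar r)\to Y$ satisfies the *radial $\gamma$-condition* if

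$$\|F'(x_0+tu)-F'(x_0+su)\|\le\psi'(t)-\psi'(s)\quad\text{for }\|u\|=1,\ 0\le s\le t<\bar r.\tag{2.2}$$

This is a radius Lipschitz condition in the sense of Wang [17]. It follows from the usual bound

$$\|F''(x)\|\le\psi''(\|x-x_0\|)=\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.\tag{2.3}$$

**Theorem 2.1.** *Let $F$ satisfy the radial $\gamma$-condition on $B(x_0,\bar r)$. Suppose that $d(F(x_0),K)\le\xi$ and $\gamma\xi\le3-2\sqrt2$, and define $r^*$ and $q$ by (1.2).*

(i) *Suppose that $K$ satisfies (2.1) and that $r^*<\bar r$. If, for some $\rho>0$, system (1.1) has margin $\rho$ at radius $R:=\xi+\rho$ and*

$$\rho>qR,\tag{2.4}$$

*then $S\ne\emptyset$ and $d(x_0,S)\le r^*$.*

(ii) *Suppose that $r^*\le\bar r$ and that $F$ is defined and continuous on $\{\|x-x_0\|\le r^*\}$. If (1.1) has margin $\rho$ at radius $\xi+\rho$ for every $\rho>0$, then there is $x^*$ with $F(x^*)\in\overline K$ and $\|x^*-x_0\|\le r^*$.*

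Part (i) is the new assertion. Part (ii) is the limiting case $R=\infty$; it is essentially known and is included to cover the endpoint cases of [11]. As in [11], one has $r^*\le\tau\xi$ whenever $1<\tau\le\frac{2+\sqrt2}2$ and $\gamma\xi\le\frac{\tau-1}{\tau(2\tau-1)}$. The bound $r^*$ is attained by the scalar inequality $x-\xi-\psi(x)\ge0$ with $x_0=0$; compare [11, Example 2.1].

*Remark 2.1.* (a) Theorem 2.1 contains [11, Theorem 2.1]. Indeed, under (1.3) both $K$ and the values of $F$ lie in the closed subspace $\operatorname{im}A$. Give this subspace the equivalent norm $\|A^\dagger y\|$. Then (2.3) holds and $\xi=d(F(x_0),K)$, which is at most $\|A^\dagger\|$ times the original residual. Let $k\in\overline K$ be nearest to $F(x_0)$. For $y\in\operatorname{im}A$, the point $z:=A^\dagger(k-F(x_0)-y)$ satisfies
$$F(x_0)+Az+y=k,\qquad\|z\|\le\xi+\|A^\dagger y\|.$$
So every margin $\rho$ is available at radius $\xi+\rho$, and (2.4) holds for large $\rho$ if $q<1$.

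(b) The same is true in the convex process setting of [12, 13], for Hilbert $X$ and a closed cone $K$. Put $\nu(y):=\inf\{\|d\|:Ad+y\in K\}$. The hypotheses take the form
$$\xi:=\nu(F(x_0))<\infty,\qquad\nu(F''(x)(u,v))\le\psi''(\|x-x_0\|)\|u\|\|v\|.$$
Consider the seminorm $|y|:=\max\{\nu(y),\nu(-y)\}$ on the subspace $Z$ where it is finite. By weak compactness, finite values of $\nu$ are attained and the sets $\{|y|\le c\}$ are closed in $Y$. Since $|Ad|\le\|d\|$, the mean value theorem shows that $G:=F-F(x_0)$ is differentiable into $(Z,|\cdot|)$ and satisfies (2.2).

The set $K':=(K-F(x_0))\cap Z$ is closed in $Z$ and contains a point $Ad$ with $\|d\|=\xi$. Moreover $\nu(F(x_0)+y)\le\xi+|y|$. After factoring out the kernel of $|\cdot|$, the system $G(x)\in K'$ therefore has residual at most $\xi$ and margin $\rho$ at radius $\xi+\rho$ for every $\rho$.

The next example satisfies the hypotheses of Theorem 2.1(i) but not the earlier ones. Let $(e_n)_{n\ge1}$ be the standard basis of $\ell^2$, and define

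$$Q(h):=\sum_{i,j\ge1}h_ih_j\,e_{2^i3^j}.\tag{2.5}$$

This quadratic map satisfies $\|Q(h)\|=\|h\|^2$ and $\|Q''\|=2$.

*Example 2.1.* Let $X=Y=\ell^2$ and $x_0=0$. Let $K$ be the cone of sequences with all entries positive. It satisfies (2.1), although its relative interior is empty. Take $0<\gamma\xi<3-2\sqrt2$, $\rho>q\xi/(1-q)$, and numbers $a_i\in[0,1]$ with $a_1=1$ and $\sum(1-a_i)^2<\infty$. Set
$$F(x):=\big(a_ix_i+\rho(1-a_i)\big)_{i\ge1}-\xi e_1-\gamma Q(x).$$
Then (2.3) holds and $d(F(0),K)=\xi$. Given $\|y\|\le\rho$, put $z:=\xi e_1+y^-$, where $y_i^-:=\max\{-y_i,0\}$. Then $\|z\|\le\xi+\rho$ and
$$(F(0)+Az+y)_i\ge(1-a_i)(\rho-y_i^-)\ge0.$$
Hence $d(0,S)\le r^*$ for every choice of $(a_i)$.

If $a_6=0$, the sixth entry of each vector in $\operatorname{im}A-\overline K$ is nonpositive, whereas $(F'(x)d)_6=-2\gamma x_1d_1$. Both (1.3) and the weak-Robinson condition then fail. If $a_6>0$, the condition in Remark 2.1(b) needs a constant of at least $\gamma/a_6$ in place of $\gamma$, so the earlier smallness test fails for small $a_6$.

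The second theorem places no restriction on the residual.

**Theorem 2.2.** *Let $K$ satisfy (2.1), and let $F$ be Fréchet differentiable on $B(x_0,R)$ with $L$-Lipschitz derivative. Suppose that (1.1) has margin $\rho$ at radius $R$, where*

$$\rho>\frac{LR^2}{\sqrt3}.\tag{2.6}$$

*Then $S\neq\emptyset$ and*

$$d(x_0,S)\le\frac{R\,d(F(x_0),K)}{\rho-LR^2/\sqrt3+d(F(x_0),K)}<R.\tag{2.7}$$

For $L=0$ this is an estimate of Robinson's type for convex multifunctions [14].

*Remark 2.2.* Suppose that $\dim X<\infty$, that $K$ is closed, and that $F$ is continuous with $\|F(x_0+x)-F(x_0)-Ax\|\le\rho$ for $\|x\|\le R$. Under (1.4), Kakutani's fixed point theorem applies to
$$x\mapsto\{z:\|z\|\le R,\ F(x_0+x)+A(z-x)\in K\}$$
and yields a solution within distance $R$ of $x_0$. In finite dimensions, this standard argument gives solvability with $1/2$ in place of $1/\sqrt3$. The next theorem shows that the difference is unavoidable in infinite dimensions.

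**Theorem 2.3.** *Let $X=Y=\ell^2$, $K=\{0\}$, and $x_0=0$.*

(i) *Let $\gamma,\xi,\rho>0$ with $\gamma\xi\le3-2\sqrt2$, and put $R:=\xi+\rho$. If $\rho<q^2R$, there is an analytic map $F$ on $B(0,1/\gamma)$ that satisfies (2.3) and $\|F(0)\|\le\xi$, has margin $\rho$ at radius $R$, and has no zero of norm at most $\frac{2-\sqrt2}{2\gamma}$.*

(ii) *Let $L,R>0$ and $0<\rho<LR^2/\sqrt3$. There is a polynomial map $F$ of degree two with $\|F''\|\le L$ that has margin $\rho$ at radius $R$ and no zero of norm at most $3R/2$.*

Thus the constant in (2.6) is optimal. Also, $r^*<\frac{2-\sqrt2}{2\gamma}$ when $q<1$, and $q$ can be arbitrarily close to $1$. Hence (2.4) cannot be replaced by $\rho>cqR$ for any constant $c<1$.

Theorems 2.1–2.3 are proved in sections 4 and 5. We close this section with a counterpart of the stability result [11, Theorem 2.4] that needs no range condition.

**Theorem 2.4.** *In addition to the hypotheses of Theorem 2.2, let $x_0\in S$, and put $\rho_0:=\rho-LR^2/\sqrt3$. For each $\|y\|<\rho_0$, the set $S(y):=\{x:F(x)-y\in K\}$ is nonempty and $d(x_0,S(y))\le R\|y\|/\rho_0$.*

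*Proof.* The perturbed system has margin $\rho-\|y\|$ at radius $R$ and residual $\delta\le\|y\|$. By (2.7),
$$d(x_0,S(y))\le\frac{R\delta}{\rho_0-\|y\|+\delta}\le\frac{R\|y\|}{\rho_0}.\qquad\square$$

## 3. Notation and auxiliary lemmas

From now on we translate so that $x_0=0$. Let $\mathbb B_r:=\{z\in X:\|z\|\le r\}$, and let $s_K(\lambda):=\sup_{k\in K}\langle\lambda,k\rangle$ for $\lambda\in Y^*$.

**Lemma 3.1.** *For $r\ge0$, a point $v$ lies in $\overline K+A\mathbb B_r$ if and only if $\langle\lambda,v\rangle\le s_K(\lambda)+r\|A^*\lambda\|$ for each unit $\lambda\in Y^*$. Consequently, (1.4) is equivalent to*

$$s_K(\lambda)-\langle\lambda,F(0)\rangle+R\|A^*\lambda\|\ge\rho\quad\text{for each unit }\lambda\in Y^*.\tag{3.1}$$

*Proof.* The set $A\mathbb B_r$ is weakly compact, so $\overline K+A\mathbb B_r$ is closed and convex. The first assertion follows from the separation theorem. For the second, apply the first to $v=F(0)+y$ and take the supremum over $\|y\|\le\rho$. $\square$

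The next two lemmas estimate the difference between the linearizations of $F$ at $x$ and at $0$, evaluated at a third point $z\in X$:

$$E(x,z):=F(x)+F'(x)(z-x)-F(0)-Az.$$

**Lemma 3.2.** *Under (2.2), for $\|u\|=1$, $0\le t<\bar r$, and $z\in X$,*
$$\|E(tu,z)\|\le\int_0^t\psi''(s)\,\|z-su\|\,ds.$$

*Proof.* For $0\le s<s'\le t$,
$$E(s'u,z)-E(su,z)=\big[F(s'u)-F(su)-(s'-s)F'(su)u\big]+\big[F'(s'u)-F'(su)\big](z-s'u).$$
By (2.2) and the mean value inequality, the norm of this vector is at most
$$(\psi'(s')-\psi'(s))\,(s'-s+\|z-s'u\|).$$
Sum over a partition of $[0,t]$, use $E(0,z)=0$, and let the mesh tend to zero. $\square$

For Lipschitz derivatives there is a better estimate. It is closely related to the two-point interpolation inequality of Wells [18].

**Lemma 3.3.** *If $F'$ is $L$-Lipschitz on $B(0,R)$, then for $\|x\|=t<R$ and $z\in X$,*
$$\|E(x,z)\|\le Lt\max\{t/2,\ \|z-x/2\|\}.$$

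*Proof.* We may assume $t>0$. If $\|p-x/2\|=t/2$, then $\|p\|^2+\|p-x\|^2=t^2$, and in particular $\|p\|<R$. Since
$$E(x,p)=[F(p)-F(0)-Ap]-[F(p)-F(x)-F'(x)(p-x)],$$
Taylor's estimate gives $\|E(x,p)\|\le Lt^2/2$.

Write $z=x/2+se$ with $s\ge0$ and $\|e\|=1$, and put $p_\pm:=(x\pm te)/2$. Then
$$z=\Big(\frac12+\frac st\Big)p_++\Big(\frac12-\frac st\Big)p_-.$$
The map $E(x,\cdot)$ is affine, and the absolute values of the two coefficients add up to $\max\{1,2s/t\}$. The estimate follows. $\square$

## 4. Proofs of Theorems 2.1 and 2.2

Both finite-radius results come from the following criterion. The second term of (4.1) is negative when $\langle u,z\rangle<t$, so the criterion tolerates errors $E(tu,z)$ larger than the margin in that half-space.

**Proposition 4.1.** *Let $K$ satisfy (2.1), and let (1.1) have margin $\rho$ at radius $R$. Let $0<T<R$, and let $F$ be Fréchet differentiable on an open set containing $\mathbb B_T$. Suppose that a number $\rho'<\rho$ and a continuous function $\beta:[0,T]\to[0,\infty)$ satisfy*

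$$\|E(tu,z)\|+\beta(t)(\langle u,z\rangle-t)\le\rho'\quad\text{for }t\in[0,T],\ \|u\|=1,\ z\in\mathbb B_R,\tag{4.1}$$

*and*

$$\int_0^T\frac{R\beta(t)}{R-t}\,dt>d(F(0),K).\tag{4.2}$$

*Then $S\cap B(0,T)\ne\emptyset$.*

*Proof.* Assume first that $K$ is closed, and write $d_K:=d(\cdot,K)$. The function
$$\Phi(x):=\frac{R\,d_K(F(x))}{R-\|x\|}+\int_0^{\|x\|}\frac{R\beta(s)}{R-s}\,ds$$
is continuous and nonnegative on $\mathbb B_T$. Fix $\varepsilon>0$ with $(2R+1)\varepsilon<\rho-\rho'$. Ekeland's principle [5] provides $x\in\mathbb B_T$ such that $\Phi(x)\le\Phi(0)$ and $x$ minimizes $\Phi+\varepsilon\|\cdot-x\|$ on $\mathbb B_T$. By (4.2), $t:=\|x\|<T$. We claim that $g:=d_K(F(x))$ is zero.

Suppose that $g>0$, and put
$$\mu:=\beta(t)+\frac g{R-t}.$$
Let $n$ denote the norm of $X$. Since $d_K$ is convex and Lipschitz, the one-sided derivative of $\Phi$ at $x$ in a direction $h$ is
$$\frac R{R-t}\Big[d_K'(F(x);F'(x)h)+\mu\,n'(x;h)\Big].$$
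This is at least $-\varepsilon\|h\|$, and $R/(R-t)\ge1$. Hence $h=0$ minimizes the continuous convex function
$$h\mapsto d_K(F(x)+F'(x)h)+\mu\|x+h\|+\varepsilon\|h\|.$$
The sum and chain rules for convex subdifferentials give $\lambda\in\partial d_K(F(x))$ and $u\in\partial n(x)$ with

$$\|F'(x)^*\lambda+\mu u\|\le\varepsilon.\tag{4.3}$$

We have $\|\lambda\|\le1$ and

$$g+\langle\lambda,k-F(x)\rangle\le0\quad\text{for each }k\in K.\tag{4.4}$$

Because $g=d_K(F(x))>0$, this forces $\|\lambda\|=1$.

If $t>0$, then $u=x/t$. If $t=0$, we know only that $\|u\|\le1$. The inequality in (4.1) still holds for this $u$, because $E(0,z)=0$ and (4.1) implies $R\beta(0)\le\rho'$.

Choose $\|y\|\le\rho$ with $\langle\lambda,y\rangle\ge\rho-\varepsilon$. By (1.4), there is $z\in\mathbb B_R$ with $F(0)+Az+y\in K$. Since $\langle u,z\rangle\le R$,
$$\mu(\langle u,z\rangle-t)\le\beta(t)(\langle u,z\rangle-t)+g.$$
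Using (4.4), (4.3), and (4.1) in turn, we obtain
$$\begin{aligned}0&\ge g+\langle\lambda,F(0)+Az+y-F(x)\rangle\\&=g+\langle\lambda,F'(x)(z-x)\rangle-\langle\lambda,E(x,z)\rangle+\langle\lambda,y\rangle\\&\ge g-\mu(\langle u,z\rangle-t)-2R\varepsilon-\|E(x,z)\|+\rho-\varepsilon\\&\ge\rho-\rho'-(2R+1)\varepsilon>0.\end{aligned}$$
This contradiction shows that $g=0$, so $x\in S$.

For general $K$ we pass to a closed subset, adapting a device from [11]. Put $K_\theta:=(1-\theta)\overline K+\theta k_0\subseteq K$ and $v:=F(0)-k_0$. Then
$$d(F(0),K_\theta)\le(1-\theta)d(F(0),K)+\theta\|v\|.$$
Moreover, the identity
$$F(0)+A(1-\theta)z+y=(1-\theta)\Big(F(0)+Az+\frac{y+\theta v}{1-\theta}\Big)+\theta k_0$$
shows that, for small $\theta$, the system $F(x)\in K_\theta$ has margin $(1-\theta)\rho-\theta\|v\|$ at radius $R$. For sufficiently small $\theta$ this margin exceeds $\rho'$, and (4.2) holds with $K_\theta$ in place of $K$. The closed case now applies. $\square$

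*Proof of Theorem 2.1.* (i) Since $qR<\rho\le R$, we have $q<1$. Convexity gives $\psi(r^*)\le qr^*$, and so
$$(1-q)r^*\le\xi=R-\rho<(1-q)R.$$
Thus $r^*<R$. Take any $T\in(r^*,\min\{R,\bar r\})$ close enough to $r^*$ that $R\psi'(T)<\rho$. Then $\psi'<1$ on $[0,T]$, whence $T-\psi(T)>\xi=R-\rho$. We can therefore choose $\rho'$ with

$$\max\{R\psi'(T),\ R-T+\psi(T)\}<\rho'<\rho.\tag{4.5}$$

For $t\in[0,T]$ define
$$H(t):=\int_0^t\psi''(s)(R-s)\,ds=\psi(t)+(R-t)\psi'(t),$$
$$\alpha(t):=\int_0^t\frac{s\,\psi''(s)}{R-s}\,ds,\qquad\beta(t):=\frac{\rho'-H(t)}{R-t}.$$
Since $R-t\le R-s$ for $s\le t$,
$$H(t)+(R-t)\alpha(t)\le\int_0^tR\,\psi''(s)\,ds=R\psi'(t)<\rho'.$$
Hence $\beta\ge\alpha\ge0$.

Let $\|u\|=1$, $z\in\mathbb B_R$, and $\zeta:=\langle u,z\rangle$. For $0\le s\le T$ we have $\|z-su\|^2\le(R-s)^2+2s(R-\zeta)$, and so
$$\|z-su\|\le R-s+\frac{s(R-\zeta)}{R-s}.$$
Lemma 3.2 now gives
$$\|E(tu,z)\|\le H(t)+\alpha(t)(R-\zeta)\le H(t)+\beta(t)(R-\zeta)=\rho'-\beta(t)(\zeta-t),$$
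which is (4.1).

Next, $\beta(t)/(R-t)$ is the derivative of $(\rho'-\psi(t))/(R-t)$. By (4.5),
$$\int_0^T\frac{R\beta(t)}{R-t}\,dt=R\,\frac{\rho'-\psi(T)}{R-T}-\rho'>R-\rho'>\xi.$$
So (4.2) holds, and Proposition 4.1 yields a solution in $B(0,T)$. Letting $T\downarrow r^*$ proves (i).

(ii) We use the classical simplified Newton iteration; compare [16]. Divide (3.1) by $R=\xi+\rho$ and let $\rho\to\infty$. This gives $\|A^*\lambda\|\ge1$ for each unit $\lambda$ with $s_K(\lambda)<\infty$. Since $\langle\lambda,v\rangle\le s_K(\lambda)+d(v,K)$, Lemma 3.1 shows that each $v\in Y$ admits $d\in X$ with $v+Ad\in\overline K$ and $\|d\|\le d(v,K)$.

Let $t_0:=0$ and $t_{n+1}:=\xi+\psi(t_n)$, so that $t_n\uparrow r^*$. Suppose that $\|x_n\|\le t_n$ and $d(F(x_n),K)\le t_{n+1}-t_n$, as is true for $n=0$. Choose $d_n$ with $\|d_n\|\le t_{n+1}-t_n$ and $F(x_n)+Ad_n\in\overline K$, and set $x_{n+1}:=x_n+d_n$. Then $\|x_{n+1}\|\le t_{n+1}$. By (2.2), $\|F'(x)-A\|\le\psi'(\|x\|)$, so the mean value inequality gives
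$$d(F(x_{n+1}),K)\le\|F(x_{n+1})-F(x_n)-Ad_n\|\le\psi(t_{n+1})-\psi(t_n)=t_{n+2}-t_{n+1}.$$
The sequence $(x_n)$ is therefore well defined and Cauchy, and its limit has the required properties. $\square$

*Proof of Theorem 2.2.* Put $\delta:=d(F(0),K)$. Fix $0<\kappa<\rho-LR^2/\sqrt3$ and $T$ with $R\delta/(\kappa+\delta)<T<R$. Define
$$\rho':=\frac{LR^2}{\sqrt3}+\kappa,\qquad N(t):=\sqrt{R^2-\tfrac34t^2},\qquad\beta(t):=\frac{Lt^2}{2N(t)}+\frac\kappa{R-t}.$$
The numbers $\frac34t^2$ and $N(t)^2$ have sum $R^2$, so their product is at most $R^4/4$. Thus $tN(t)\le R^2/\sqrt3$.

Let $t\in[0,T]$, $\|u\|=1$, $z\in\mathbb B_R$, and $\zeta:=\langle u,z\rangle$. Both $t^2/4$ and $\|z-tu/2\|^2$ are at most
$$R^2-t\zeta+\tfrac14t^2=N(t)^2-t(\zeta-t).$$
By Lemma 3.3 and the concavity of the square root,
$$\|E(tu,z)\|\le LtN(t)-\frac{Lt^2}{2N(t)}(\zeta-t).$$
Since $\zeta-t\le R-t$, inequality (4.1) follows. Also,
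$$\int_0^T\frac{R\beta(t)}{R-t}\,dt\ge\int_0^T\frac{R\kappa}{(R-t)^2}\,dt=\frac{\kappa T}{R-T}>\delta.$$
Proposition 4.1 gives a solution in $B(0,T)$. To obtain (2.7), let $T\downarrow R\delta/(\kappa+\delta)$ and then $\kappa\uparrow\rho-LR^2/\sqrt3$. $\square$

## 5. Proof of Theorem 2.3

We start from a map with a degenerate zero and remove that zero by an arbitrarily small quadratic perturbation. As in Kakutani's fixed-point-free map of the Hilbert ball [9], the perturbation moves each coordinate to later ones. Recall the map $Q$ from (2.5).

**Lemma 5.1.** *Let $\varepsilon,\eta>0$, $\sigma\in\mathbb R$, and $h\in\ell^2$ satisfy $\sigma h+\varepsilon Q(h)+\eta e_1=0$. Then $\sigma^2\ge2\varepsilon\eta$ and $\|h\|^2\le\eta/\varepsilon$.*

*Proof.* Clearly $h\ne0$. Since $Q(h)\perp e_1$,
$$\sigma^2\|h\|^2=\varepsilon^2\|h\|^4+\eta^2\ge2\varepsilon\eta\|h\|^2,$$
which proves the first inequality. Put $s_n:=\sum_{i\le n}h_i^2$, with $s_0=0$. If $2^i3^j\le n+1$, then $i,j\le n$. The first $n+1$ coordinates of the equation therefore give
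$$2\varepsilon\eta\,s_{n+1}\le\sigma^2s_{n+1}\le\eta^2+\varepsilon^2s_n^2.$$
By induction, $s_n\le\eta/\varepsilon$ for all $n$. $\square$

Identify $X=Y$ with $\mathbb R\oplus\ell^2$, and write $x=(a,h)$. For $k\ge2$ define
$$P_k(a,h):=\Big(\operatorname{Re}(a+i\|h\|)^k,\ \frac{\operatorname{Im}(a+i\|h\|)^k}{\|h\|}\,h\Big),$$
with second component $0$ when $h=0$. By the binomial formula, $P_k$ is a continuous $k$-homogeneous polynomial. It satisfies $\|P_k(x)\|=\|x\|^k$.

Banach's theorem [2] states that the norm of a bounded symmetric multilinear form on a real Hilbert space equals the supremum of its absolute value on the diagonal of the unit ball. Applying it to $\langle\lambda,P_k(\cdot)\rangle$ for unit $\lambda$, we get

$$\|P_k'(x)\|\le k\|x\|^{k-1},\qquad\|P_k''(x)\|\le k(k-1)\|x\|^{k-2}.\tag{5.1}$$

**Lemma 5.2.** *Let $\varphi(w)=\sum_{k\ge2}c_kw^k$, with $c_k\ge0$, have radius of convergence $r_\varphi$. Let $0<t\le r<r_\varphi$ and $p>\varphi'(r)$, and put $m:=\varphi'(t)$ and $\delta:=pt-\varphi(t)>0$. For $\varepsilon,\eta>0$, define*
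$$F(a,h):=\big(pa-\delta,\ mh+\varepsilon Q(h)+\eta e_1\big)-\sum_{k\ge2}c_kP_k(a,h).$$
*Then the following assertions hold.*

(a) *$F$ is analytic on $B(0,r_\varphi)$, $\|F(0)\|\le\delta+\eta$, and $\|F''(x)\|\le\varphi''(\|x\|)+2\varepsilon$.*

(b) *The equation $F(x)=0$ has margin $\rho$ at radius $R$ whenever*
$$0<\rho\le\min_{0\le c\le1}J(c)-\eta,\quad\text{where }J(c):=R\sqrt{m^2+(p^2-m^2)c^2}-\delta c.$$

(c) *For each $\varepsilon>0$ and all sufficiently small $\eta>0$, $F$ has no zero in $\mathbb B_r$.*

*Proof.* Assertion (a) follows from (5.1) by termwise differentiation.

For (b), note that $A(a,h)=(pa,mh)$ and $F(0)=(-\delta,\eta e_1)$. For a unit vector $\lambda=(\lambda_0,\lambda_1)$, the left side of (3.1) is thus at least $J(|\lambda_0|)-\eta$. Apply Lemma 3.1.

For (c), expand $\varphi(a+ib)$ about the real point $a$. The Taylor coefficients are real, so there is a constant $M$, depending only on $\varphi$ and $r$, such that

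$$|\operatorname{Re}\varphi(a+ib)-\varphi(a)|\le Mb^2,\qquad\Big|\frac{\operatorname{Im}\varphi(a+ib)}b-\varphi'(a)\Big|\le Mb^2\tag{5.2}$$

whenever $b>0$ and $a^2+b^2\le r^2$.

Suppose that $F(a,h)=0$ with $(a,h)\in\mathbb B_r$. Then $b:=\|h\|>0$, because $\eta>0$. The first component of the equation and (5.2) give
$$(p-\varphi'(r))\,|a-t|\le|p(a-t)-(\varphi(a)-\varphi(t))|\le Mb^2.$$
The second component reads $\sigma h+\varepsilon Q(h)+\eta e_1=0$, where $\sigma:=\varphi'(t)-\operatorname{Im}\varphi(a+ib)/b$. By (5.2),
$$|\sigma|\le\varphi''(r)|a-t|+Mb^2\le Cb^2,$$
with $C>0$ independent of $\varepsilon$ and $\eta$. Lemma 5.1 now yields $2\varepsilon\eta\le C^2\eta^2/\varepsilon^2$. This is impossible for $\eta<2\varepsilon^3/C^2$. $\square$

*Proof of Theorem 2.3.* (i) Put $r:=\frac{2-\sqrt2}{2\gamma}$, so that $\psi'(r)=1$ and $r^*\le r$. For $\theta\in(0,1)$, the intermediate value theorem gives $t_\theta\in(0,r^*)$ with $t_\theta=\theta(\xi+\psi(t_\theta))$. Since $r^*$ is the least nonnegative root of $t=\xi+\psi(t)$, we have $t_\theta\to r^*$ as $\theta\uparrow1$.

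Apply Lemma 5.2 with $\varphi=\theta\psi$, $p=1$, and $t=t_\theta$. Then $\delta=\theta\xi$ and $m=\theta\psi'(t_\theta)\to q$. The hypothesis $\rho<q^2R$ means that $R(1-q^2)<\xi$, so we may fix $\theta<1$ with $R(1-m^2)\le\theta\xi$. For $c\in[0,1]$,
$$J'(c)=\frac{R(1-m^2)c}{\sqrt{m^2+(1-m^2)c^2}}-\theta\xi\le R(1-m^2)-\theta\xi\le0.$$
Hence $\min J=J(1)=\rho+(1-\theta)\xi$.

Take $\varepsilon:=(1-\theta)\gamma$, and take $\eta\le(1-\theta)\xi$ small enough for Lemma 5.2(c). Since $\psi''\ge2\gamma$ on $[0,1/\gamma)$, part (a) gives (2.3) and $\|F(0)\|\le\xi$. Part (b) gives the margin, and part (c) excludes zeros in $\mathbb B_r$.

(ii) Choose $\theta$ with $0<2\theta<L$ and $2\theta R^2/\sqrt3>\rho$. Apply Lemma 5.2 with
$$\varphi(w)=\theta w^2,\qquad t=\sqrt{2/3}\,R,\qquad r=\tfrac32R,\qquad p=4\theta t.$$
Here $p>3\theta R=\varphi'(r)$, $m=2\theta t$, and $\delta=2\theta R^2$. The Cauchy–Schwarz inequality gives $c+1/\sqrt3\le\sqrt{2/3}\,\sqrt{1+3c^2}$. Therefore
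$$J(c)=2\theta R^2\Big(\sqrt{2/3}\,\sqrt{1+3c^2}-c\Big)\ge\frac{2\theta R^2}{\sqrt3}>\rho.$$
Take $\varepsilon:=L/2-\theta$ and $\eta$ sufficiently small. By Lemma 5.2, the quadratic polynomial $F$ satisfies $\|F''\|\le L$, has margin $\rho$ at radius $R$, and has no zero in $\mathbb B_{3R/2}$. $\square$
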